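\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A uniform central limit theorem for subsampled ridge regression: eight-wise independence suffices and seven-wise does not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine, up to constants, the worst-case error of the normal approximation for a linear contrast of the ridge estimator under Bernoulli subsampling. The contrast is standardized by its conditional mean and variance given the design. The regression errors have bounded third moments, and the standardized predictor coordinates are $K$-wise independent with bounded eighth moments. Let $\nu$ be the expected subsample size. For $K\geq 8$ the error is of order $\nu^{-1/2}$, uniformly in the dimension, the covariance matrix, the contrast and the penalty, which may be zero. For $K\leq 7$ we construct designs of random signs for which the central limit theorem fails. It holds uniformly if and only if a scale-free version of the penalty is of larger order than $\nu^{-1/2}$ for $K=6,7$, and than $\nu^{-1/4}$ for $K=4,5$. For $K=2,3$ no penalty suffices. For fully independent coordinates, uniform integrability of their squares is enough for convergence. The upper bounds follow from a dimension-free delocalization inequality for the ridge weights.
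\end{abstract}

MSC2020 subject classifications: Primary 62J07, 62E17; secondary 60B20, 60F05.

\section{Introduction}

Given the design, the fluctuation of a linear contrast of the ridge estimator is a weighted sum of the regression errors. Its approximate normality therefore depends on whether a few observations carry a large share of the weight. Lam, D\"ornemann and Dette \cite[Theorem 2.4]{LDD} recently proved a central limit theorem of this kind for Bernoulli subsamples. They assume independent standardized predictor coordinates with bounded eighth moments, proportional growth of dimension and subsample size, bounded covariance matrices with a limiting spectrum, a non-degenerate contrast and a fixed positive penalty.

This paper determines how far that theorem extends. None of the quantitative restrictions on dimension, covariance, contrast or penalty is needed. What matters is the order of independence among the coordinates of a predictor, and a shortage of independence can be compensated by regularization at a precise rate. The contributions are the following.
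\begin{itemize}
\item We construct designs with $K$-wise independent sign coordinates, $K\leq7$, in which a single observation carries a large share of the weight. They yield lower bounds for the error of the normal approximation at every sample size and penalty (Theorem~\ref{thm_lower}).
\item Under bounded eighth moments of the coordinates and third moments of the errors, we prove matching upper bounds for every $K\geq2$ (Theorem~\ref{thm_upper}). Eight is the smallest order of independence for which the central limit theorem holds uniformly in the penalty (Corollary~\ref{cor_threshold}).
\item For independent coordinates, we replace eighth moments by uniformly integrable squares (Theorem~\ref{thm_indep}). In this setting, and in the eight-wise independent one, Student's $t$-test is asymptotically valid for full-rank designs and errors with bounded kurtosis, even with one residual degree of freedom (Corollary~\ref{cor_student}).
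\end{itemize}
The upper bounds use no deterministic equivalents. They rest on a tail inequality for a single ridge weight (Theorem~\ref{thm_deloc}).

\subsection{Overview of the main results}\label{sec_overview}

Let $Y_i=X_i^\top\beta_0+\varepsilon_i$, $i=1,\dots,n$, where $X_i=\Sigma^{1/2}Z_i\in\R^p$ has covariance matrix $\Sigma$. Each observation is kept with probability $r$. Write $N$ for the number of observations kept, $\X\in\R^{N\times p}$ for their design matrix, and $\mathcal Y,\mathcal E\in\R^N$ for their responses and errors. For $\tau\geq0$ and a deterministic contrast $c\in\R^p$, the ridge estimator and its weight vector are
\[
\hat\beta=(\X^\top\X+n\tau\I)^{+}\X^\top\mathcal Y,\qquad
w=\X(\X^\top\X+n\tau\I)^{+}c=(\X\X^\top+n\tau\I)^{+}\X c .
\]
Here $+$ denotes the Moore--Penrose inverse, so $\tau=0$ covers least squares and minimum-norm interpolation. With $\sigma^2$ the error variance, we study
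\begin{equation}\label{eq_T}
T=\frac{c^\top(\hat\beta-\E[\hat\beta\mid\X])}{\sigma\|w\|}=\frac{w^\top\mathcal E}{\sigma\|w\|},
\end{equation}
where $T=0$ if $w=0$ or $N=0$. The statistic in \cite[Theorem 2.4]{LDD} equals $\sqrt r\,T$.

The worst case depends on two numbers, the expected subsample size and the relative penalty:
\[
\nu=nr,\qquad \omega=\frac{n\tau}{n\tau+\tr\Sigma}\in[0,1).
\]
Suppose that the coordinates of $Z_i$ are $K$-wise independent. Under the moment bounds of Section~\ref{sec_results}, the largest Kolmogorov distance between $T$ and $\mathcal N(0,1)$ is of exact order
\begin{equation}\label{eq_rate}
\mathcal R_K(\nu,\omega)=
\begin{cases}
1, & K=2,3,\\
\min\{1,\ \nu^{-1/2}+(\nu\omega^4)^{-3/4}\}, & K=4,5,\\
\min\{1,\ \nu^{-1/2}+(\nu\omega^2)^{-1}\}, & K=6,7,\\
\nu^{-1/2}, & K\geq8,
\end{cases}
\end{equation}
with the convention $1/0=\infty$.

The number eight arises as follows. In a weakly penalized, overparametrized model, an observation gets a very large weight if its predictor points along $c$ and vanishes in all other directions. Seven-wise independence allows this to happen with probability of order $1/p$, so such an observation can appear in the sample. Eight-wise independence controls fourth moments of quadratic forms, which reduces the probability to order $1/p^2$. The main work in the upper bound is to show that nothing worse occurs for any $p$, $\Sigma$, $c$ and $\tau$.

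As in \cite[Theorem 2.4]{LDD}, the centering in \eqref{eq_T} is the conditional mean. We do not address the removal of regularization bias. The lower bounds concern the statistic $T$, and not arbitrary tests.

\subsection{Related work}

For fixed designs, Huber \cite{Huber} showed that normality of all least squares contrasts under non-Gaussian errors requires the maximal leverage to vanish. For prescribed coordinates, normality was proved in \cite{LBE,CJN} when the ratio of dimension to sample size stays below one. Debiased regularized estimators under Gaussian designs are treated in \cite{BZ}. Dimension-free approximations are available for the risk of ridge regression \cite{CM}. Universality of the risk can fail for isotropic predictors with dependent coordinates \cite{HS}, and it persists under block dependence \cite{LS}.

Besides \cite{LDD}, three works are particularly close. Han and Xu \cite{HX} describe the distribution of ridge and ridgeless estimators in the proportional regime. They assume independent sub-Gaussian coordinates and well-conditioned covariance matrices, and they allow a zero penalty when the model is strictly overparametrized. Louart \cite{Louart} obtains the Wasserstein rate $(\log n)^7n^{-1/4}$ for contrasts of quadratically regularized $M$-estimators, when $p=O(n)$ and the data satisfy a Poincar\'e inequality. Both papers also account for the fluctuation of the conditional mean, so our results do not contain theirs. Neither gives a bound that is uniform in dimension, covariance and penalty.

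The third work is that of Nguyen and Vu \cite{NV}. They prove optimal delocalization of the normal vector to a random hyperplane with i.i.d.\ sub-Gaussian entries. In our notation this is the case $p=N$, $\Sigma=\I$, $\tau=0$ and $c=e_1$. From them we take the idea of comparing one coordinate with a small block of coordinates of little mass, after conditioning on the rest. In their setting the remaining problem involves an orthogonal projection. In ours it is a ridge problem with an arbitrary penalty matrix and possibly heavy-tailed, dependent coordinates. The estimate \eqref{eq_block} for this problem is the new step.

Two auxiliary lemmas adapt the small-ball method \cite{KM} and the barrier method \cite{BSS,SV}. The examples are assembled from Hadamard and dual BCH codes, which are standard sources of limited independence \cite{ABI,BGP}. Our contribution there is the coupling of the two codes and its effect on the ridge weights.

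\section{Theoretical Results}\label{sec_results}

We keep the notation of Section~\ref{sec_overview}. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We fix a constant $M\geq105$, the eighth moment of $\mathcal N(0,1)$.

\medskip
\textbf{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The selection indicators are i.i.d.\ Bernoulli variables with parameter $r\in(0,1]$, and $\nu=nr\geq1$.
\item\label{A2} The vectors $Z_i$ are independent copies of a vector $Z$ with $\E Z=0$ and $\E ZZ^\top=\I$. The matrix $\Sigma$ is nonnegative definite, $c^\top\Sigma c>0$ and $\tau\geq0$.
\item\label{A3} The errors are i.i.d.\ with mean zero, variance $\sigma^2\in(0,\infty)$ and $\E|\varepsilon_1|^3\leq M\sigma^3$.
\item\label{A4} Indicators, predictors and errors are mutually independent.
\end{enumerate}
For an integer $K\geq2$ we also consider the following condition.
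\begin{enumerate}[label=(I$_K$)]
\item Any $K$ or fewer coordinates of $Z$ are independent, and $\max_j\E Z(j)^8\leq M$.
\end{enumerate}
The accuracy of the normal approximation is measured by
\[
D=\sup_x|\PP(T\leq x)-\Phi(x)|,\qquad D^*=\E\sup_x|\PP(T\leq x\mid\X)-\Phi(x)|.
\]
Since $D\leq D^*$, we prove lower bounds for $D$ and upper bounds for $D^*$.

\subsection{Coordinates with limited independence}

\begin{theorem}\label{thm_lower}
There is an absolute constant $C$ with the following property. For all $K\geq2$, $\omega\in[0,1)$ and $n,r$ with $\nu\geq1$, some model with relative penalty $\omega$ satisfies \ref{A1}--\ref{A4}, \textup{(I$_K$)} and
\[
D\geq\mathcal R_K(\nu,\omega)/C .
\]
In this model $p\leq C\nu$, each coordinate of $Z$ is uniform on $\{-1,1\}$, and $\Sigma$ is an orthogonal projection with $\Sigma c=c$.
\end{theorem}

\begin{theorem}\label{thm_upper}
Every model satisfying \ref{A1}--\ref{A4} and \textup{(I$_K$)} has
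\[
D^*\leq C\,\mathcal R_K(\nu,\omega),
\]
where $C$ depends only on $M$.
\end{theorem}

\begin{corollary}\label{cor_threshold}
Fix $K\geq2$ and sequences $\nu_n=nr_n\to\infty$ and $\omega_n\in[0,1)$. Then $T$ converges in distribution to $\mathcal N(0,1)$ along every sequence of models with these parameters that satisfies \ref{A1}--\ref{A4} and \textup{(I$_K$)} if and only if one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $K\geq8$;
\item $K\in\{6,7\}$ and $\omega_n\nu_n^{1/2}\to\infty$;
\item $K\in\{4,5\}$ and $\omega_n\nu_n^{1/4}\to\infty$.
\end{enumerate}
Otherwise there is a counterexample whose error distribution is a fixed mixture of two centered normal distributions.
\end{corollary}

In the regime of \cite{LDD}, $\omega_n$ is bounded away from zero. Their Theorem 2.4 therefore remains true, with rate $n^{-1/2}$, for four-wise independent coordinates. It is false for three-wise independent coordinates, and our counterexample in that case has $\Sigma=\I$.

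\begin{remark}
The proof of Theorem~\ref{thm_upper} uses only that the mixed moments of $Z$ up to order $K$ agree with those of a vector with independent coordinates and eighth moments at most $M$. Under this weaker condition, the lower bounds hold with $\Sigma=\I$ for every $K$. For $4\leq K\leq7$, take the vector $(U,W)$ in \eqref{eq_UW} as the predictor.
\end{remark}

\subsection{Independent coordinates and least squares}

Under full independence the eighth moments are not needed.

\begin{theorem}\label{thm_indep}
Suppose that \ref{A1}--\ref{A4} hold and that $Z$ has independent coordinates.
\begin{enumerate}[label=(\alph*)]
\item If $\max_j\E|Z(j)|^q\leq M$ for some $q>3$, then $D^*\leq C\nu^{-1/2}$, where $C$ depends only on $q$ and $M$.
\item Along any sequence of such models with $\nu\to\infty$ for which the family $\{Z(j)^2\}_{j,n}$ is uniformly integrable, $D^*\to0$.
\end{enumerate}
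\end{theorem}

Unit variances alone do not suffice in (b). If $p=1$ and $\PP(Z\neq0)=1/\nu$, then $T=0$ with probability bounded away from zero.

If $\tau=0$ and $\operatorname{rank}\X=p<N$, the estimator is conditionally unbiased. Put $\hat\sigma^2=\|\mathcal Y-\X\hat\beta\|^2/(N-p)$, and let $t_{f,1-\alpha/2}$ be the $(1-\alpha/2)$-quantile of Student's distribution with $f$ degrees of freedom.

\begin{corollary}\label{cor_student}
Consider a sequence of models satisfying \ref{A1}--\ref{A4} with $\tau=0$, $\nu\to\infty$ and $\E\varepsilon_1^4\leq M\sigma^4$. Assume either \textup{(I$_8$)} or the conditions of Theorem~\ref{thm_indep}(b). If $\PP(\operatorname{rank}\X=p<N)\to1$, then for every $\alpha\in(0,1)$,
\[
\PP\big(|c^\top(\hat\beta-\beta_0)|>t_{N-p,1-\alpha/2}\,\hat\sigma\|w\|\big)\to\alpha .
\]
\end{corollary}

\subsection{Delocalization of the ridge weights}

The next result assumes no independence between coordinates. Suppose that, for some $\theta\in(0,1/2]$,
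\begin{equation}\label{eq_theta}
\E|u^\top Z|\geq\theta\quad\text{for all unit vectors }u.
\end{equation}
Define
\[
H(t)=\sup_{\|u\|=1}\PP(|u^\top Z|>t),\qquad
\Psi(\ell,d)=\sup_{u,G}\ \PP\big(|u^\top Z|\geq\ell,\ Z^\top GZ\leq\theta\tr G\big).
\]
The second supremum runs over unit vectors $u$ and nonzero matrices $G\succeq0$ with $\tr G\geq d\|G\|$. It is zero if no such matrix exists.

\begin{theorem}\label{thm_deloc}
Let $\X$ have a fixed number $N\geq1$ of rows, and assume \ref{A2} and \eqref{eq_theta}. There is a constant $C$, depending only on $\theta$, such that for all $t>0$,
\[
\PP\big(\sqrt N|w_1|>t\|w\|\big)\leq Ce^{-t^2/C}+4H(t/C)
+2\sup_{\ell>\omega t/C}\Psi\Big(\ell,\frac1C\max\Big\{t^2,\frac{N\omega t}{\ell}\Big\}\Big).
\]
\end{theorem}

For independent, uniformly sub-Gaussian coordinates, Lemma~\ref{lem_indep} turns the right side into $Ce^{-t^2/C}$. This extends the bound $\|w\|_\infty/\|w\|=O_\PP(\sqrt{\log N/N})$ of \cite{NV} to all $p$, $\Sigma$, $c$ and $\tau$.

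\section{Proofs}

Write $\bar w=w/\|w\|$, with $\bar w=0$ if $w=0$. Given $N$, the selected observations are i.i.d. By Chebyshev's inequality,
\begin{equation}\label{eq_N}
\PP(\nu/2\leq N\leq2\nu)\geq1-4/\nu .
\end{equation}
The constant $C$ may change from line to line. It depends only on the parameters named in the statement being proved. The standard concentration, symmetrization and contraction inequalities that we use can be found in \cite{BLM}.

\subsection{Proof of Theorem \ref{thm_lower}}

In each example, $\tau$ is chosen to give the prescribed value of $\omega$.

\textit{The term $\nu^{-1/2}$.}
Let $p=1$ and $\Sigma=c=1$. Let $Z$ be a uniform sign, and let $\sqrt2\,\varepsilon_1$ be a sum of two independent uniform signs. Then
\[
\PP(T=0\mid N)=\binom{2N}{N}4^{-N}\geq\frac1{2\sqrt{N+1}}.
\]
Jensen's inequality and the continuity of $\Phi$ give $D\geq1/(4\sqrt{\nu+1})$. This settles the cases $K\geq8$ and $\nu<8$. It remains to produce the other terms of \eqref{eq_rate} for $\nu\geq8$ and $K\in\{3,5,7\}$, since (I$_K$) implies (I$_{K-1}$).

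For $a\in(0,1/2]$, Lemma~\ref{lem_noise} provides an error distribution such that
\begin{equation}\label{eq_noise}
D\geq a^3\,\PP(\|\bar w\|_\infty\geq a)/C .
\end{equation}
We therefore look for designs with a large weight. Let $C_0\geq4$ be an absolute constant, chosen below, and let $d=2^j$ be the power of four in $[C_0\nu,4C_0\nu)$. Let $h$ be uniform on $\F_2^j$, let $\chi$ be an independent uniform sign, and put
\[
V_y=\chi(-1)^{\langle h,y\rangle},\qquad y\in\F_2^j .
\]
A product of one, two or three distinct coordinates of $V$ has mean zero, so these signs are three-wise independent. The vector $V$ is constant if $h=0$. Otherwise exactly half of its coordinates equal $1$.

\textit{The case $K=3$.}
Take $Z=V$, $\Sigma=\I$ and $c=d^{-1/2}(1,\dots,1)^\top$. Every row is parallel or orthogonal to $c$. Hence $c$ is an eigenvector of $\X^\top\X$, and $w$ is a multiple of $\X c$. By \eqref{eq_N}, with probability at least $1/C$ exactly one selected row has $h=0$. Then $\|\bar w\|_\infty=1$, and \eqref{eq_noise} with $a=1/2$ gives $D\geq1/C$.

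\textit{The designs for $K=5$ and $K=7$.}
Let $m=2^s\geq2$ satisfy $m^2\leq d$, and let $\operatorname{Tr}:\F_m\to\F_2$ be the field trace. Identify the first $2s$ bits of $h$ with a pair $(h_1,h_2)\in\F_m^2$. Take $h_0$ uniform on $\F_m$ and uniform signs $\chi'$ and $S_y$, $y\in\F_2^j$, all independent of each other and of $(h,\chi)$. For $x\in\F_m$ set
\[
\zeta_x=\chi'(-1)^{\operatorname{Tr}P(x)},\qquad
P(x)=\begin{cases}h_1x+h_2x^3,&K=5,\\ h_0x+h_1x^3+h_2x^5,&K=7.\end{cases}
\]
The standardized predictor is
\[
Z=\big((\zeta_x)_x,\ (S_y)_y,\ (S_yV_y)_y\big)\in\{-1,1\}^{m+2d}.
\]

To verify (I$_K$), we show that every nonempty product of at most $K$ distinct coordinates has mean zero. After averaging over the $S_y$, $\chi$ and $\chi'$, it suffices to consider
\[
\prod_{x\in\mathcal A}\zeta_x\prod_{y\in\mathcal B}V_y,\qquad |\mathcal A|,|\mathcal B|\text{ even},\quad 0<|\mathcal A|+2|\mathcal B|\leq K .
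\]
If $\mathcal A=\emptyset$, then $|\mathcal B|=2$ and the mean is zero. If both sets are nonempty, then $K=7$ and $\mathcal A=\{x,x'\}$. Averaging over $h_0$ gives zero, because $x+x'\neq0$. Finally, let $\mathcal B=\emptyset$. The coefficients of $P$ are independent and uniform, so the mean is zero unless $\sum_{x\in\mathcal A}x^i=0$ for all odd $i\leq K-2$. By squaring, this identity would hold for all $1\leq i\leq K-1$. That contradicts the invertibility of the Vandermonde matrix, since $\mathcal A$ has between $1$ and $K-1$ nonzero elements.

Let $e_x,e_y,e_y'$ be the coordinate vectors of the three blocks of $Z$, and put $c=m^{-1/2}\sum_xe_x$. Let $\Sigma$ be the orthogonal projection onto the span of the orthonormal vectors $c$ and $(e_y-e_y')/\sqrt2$. Then $\tr\Sigma=d+1$, and in this basis the predictor has coordinates
\begin{equation}\label{eq_UW}
U=m^{-1/2}\sum_x\zeta_x,\qquad W_y=S_y(1-V_y)/\sqrt2 .
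\end{equation}
Put $\pi_5=1$ and $\pi_7=1/m$. We will show that
\begin{equation}\label{eq_spike}
\PP\Big(\|\bar w\|_\infty\geq\frac12\min\Big\{1,\frac{\sqrt m}{16\,\omega\sqrt\nu}\Big\}\Big)\geq\frac{\pi_K}{C}.
\end{equation}

For $K=5$, choose $m=\sqrt d\geq\sqrt\nu$. Then \eqref{eq_noise} with $a=\frac12\min\{1,(16\omega\nu^{1/4})^{-1}\}$ gives $D\geq\min\{1,(\nu\omega^4)^{-3/4}\}/C$.

For $K=7$ we may assume $\nu\omega^2\leq\sqrt\nu$, since otherwise $\nu^{-1/2}$ is the larger term in \eqref{eq_rate}. Let $m$ be the smallest power of two with $m\geq\max\{2,\nu\omega^2\}$. Then $m\leq2\max\{1,\nu\omega^2\}\leq\sqrt d$, and \eqref{eq_noise} with $a=1/32$ gives $D\geq\min\{1,(\nu\omega^2)^{-1}\}/C$. This proves the theorem.

\medskip
\textit{Proof of \eqref{eq_spike}.}
We have $\|W\|^2\in\{0,d,2d\}$. The event $W=0$ means that $h=0$ and $\chi=1$, and it has probability $1/(2d)$. Given this event, $|U|=\sqrt m$ with probability $\pi_K$.

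Condition on $N\in[\nu/2,2\nu]$. Consider the event that exactly one selected row has $W=0$ and that this row has $|U|=\sqrt m$. Its probability is
\[
\frac N{2d}\Big(1-\frac1{2d}\Big)^{N-1}\pi_K\geq\frac{\pi_K}C .
\]
Condition on this event, label the exceptional row as the first, and mark the remaining rows by a prime. These rows are i.i.d.\ with the law of $(U,W)$ given $W\neq0$. Thus $\E\|\U'\|^2\leq2N$, and $\|\U'\|\leq4\sqrt\nu$ with probability at least $3/4$.

Given the vectors $V$ of all rows, the entries of $\W'$ are independent, symmetric and bounded by $\sqrt2$. For a unit vector $u$, the variable $\|\W'^\top u\|^2$ is then a sum of $d$ independent variables with bounded sub-exponential norms. Its mean is $u^\top\Lambda u$, where $\Lambda=\operatorname{diag}(\|W_i\|^2)\succeq d\,\I$. By Bernstein's inequality, it deviates from its mean by more than $d/4$ with probability at most $2e^{-d/C_1}$, where $C_1$ does not depend on $C_0$. A union bound over a $1/4$-net of at most $9^N$ points shows that, for $C_0$ large enough, $\|\W'\W'^\top-\Lambda\|\leq d/2$ with probability at least $3/4$. Hence, with conditional probability at least $1/2$,
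\[
\|\U'\|\leq4\sqrt\nu\qquad\text{and}\qquad\W'\W'^\top\succeq(d/2)\I .
\]

For $\tau>0$, the Sherman--Morrison formula shows that $w=(\U\U^\top+\W\W^\top+n\tau\I)^{-1}\U$ is a positive multiple of $(\W\W^\top+n\tau\I)^{-1}\U$. The first row of $\W$ vanishes, so
\[
\frac{\|w'\|}{|w_1|}\leq\frac{4\sqrt\nu}{n\tau+d/2}\cdot\frac{n\tau}{\sqrt m}\leq\frac{16\,\omega\sqrt\nu}{\sqrt m}.
\]
As $\tau\downarrow0$, $w$ converges to its value at $\tau=0$, which is nonzero because $\X c=\U\neq0$. The bound therefore also holds for $\omega=0$. Together with \eqref{eq_N}, it gives \eqref{eq_spike}. \qed

\subsection{Proofs of Theorem \ref{thm_upper} and Corollary \ref{cor_threshold}}

We may assume $K\geq4$, and $\omega>0$ if $K\leq7$. Let $u$ be a unit vector, let $G\succeq0$ satisfy $\tr G\geq d\|G\|$, and put $Q=Z^\top GZ-\tr G$. For fully independent coordinates with eighth moments at most $M$, direct expansion and \cite[Lemma B.26]{BS} give
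\[
\E(u^\top Z)^4\leq C,\qquad\E Q^4\leq C(\tr G^2)^2\leq C(\tr G)^4/d^2 .
\]
By the Cauchy--Schwarz inequality, $\E Q^2$ and $\E[(u^\top Z)^2Q^2]$ are then at most $C(\tr G)^2/d$. Under (I$_K$), polynomials of degree at most $K$ have the same mean as under full independence. Each of these four bounds thus remains valid when its degree is at most $K$.

H\"older's inequality gives $\E|u^\top Z|\geq(\E(u^\top Z)^4)^{-1/2}$, so \eqref{eq_theta} holds with some $\theta\leq1/2$ depending only on $M$. On the event in the definition of $\Psi$ we have $|Q|\geq\tr G/2$. Markov's inequality yields
\begin{equation}\label{eq_Psi}
H(t)\leq Ct^{-4},\qquad
\Psi(\ell,d)\leq C\begin{cases}\min\{\ell^{-4},d^{-1}\},&K\geq4,\\ \ell^{-2}d^{-1},&K\geq6,\\ d^{-2},&K\geq8.\end{cases}
\end{equation}

By \eqref{eq_N}, it suffices to bound $D^*$ for fixed $N\geq\nu/2$. We have $w=0$ only if $\X c=0$, and \eqref{eq_theta} implies $\PP(X_1^\top c\neq0)\geq\theta^2$. The Berry--Esseen theorem for independent summands, applied given $\X$, therefore shows that
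\begin{equation}\label{eq_BE}
D^*\leq(1-\theta^2)^N+M\,\E\sum_i|\bar w_i|^3 .
\end{equation}
By exchangeability,
\begin{equation}\label{eq_int}
\E\sum_i|\bar w_i|^3=\frac3{\sqrt N}\int_0^{\sqrt N}t^2\,\PP\big(\sqrt N|w_1|>t\|w\|\big)\,dt .
\end{equation}
We insert Theorem~\ref{thm_deloc} for $t\geq1$. The range $t<1$ and the first two terms of the theorem contribute at most $CN^{-1/2}$. Denote its last term by $\psi(t)$ and apply \eqref{eq_Psi}.

If $K\geq8$, then $\psi(t)\leq Ct^{-4}$, which contributes at most $CN^{-1/2}$.

If $K\geq6$, then $\psi(t)\leq C\sup_{\ell>\omega t/C}(\ell N\omega t)^{-1}\leq C(N\omega^2t^2)^{-1}$. This contributes at most $C(N\omega^2)^{-1}$.

If $K\geq4$, the inequality $\min\{x,y\}\leq x^{1/5}y^{4/5}$ gives
\[
\psi(t)\leq C\sup_{\ell>\omega t/C}\min\Big\{\ell^{-4},\frac\ell{N\omega t}\Big\}\leq C\min\{(N\omega t)^{-4/5},(\omega t)^{-4}\}.
\]
Splitting the integral at $t=N^{1/4}/\omega$, we obtain $\int_0^\infty t^2\psi(t)\,dt\leq CN^{-1/4}\omega^{-3}$. The contribution to \eqref{eq_int} is at most $C(N\omega^4)^{-3/4}$. This proves Theorem~\ref{thm_upper}.

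Conditions (a)--(c) of Corollary~\ref{cor_threshold} describe exactly when $\mathcal R_K(\nu_n,\omega_n)\to0$, so the equivalence follows from the two theorems. If they fail, then along a subsequence the proof of Theorem~\ref{thm_lower} applies \eqref{eq_noise} with $a$ bounded away from zero. Replacing $a$ by a fixed lower bound gives a fixed error distribution. \qed

\subsection{Proof of Theorem \ref{thm_indep}}

In both cases Lemma~\ref{lem_indep} applies with a fixed $B$. It gives \eqref{eq_theta} and bounds the last term of Theorem~\ref{thm_deloc} by $Ce^{-t^2/C}$. In case (a), Rosenthal's inequality gives $H(t)\leq Ct^{-q}$. The claim then follows from \eqref{eq_N}, \eqref{eq_BE} and \eqref{eq_int}.

In case (b), truncate the coordinates at a level $b$ and recenter them. Applying a fourth moment bound to the truncated part and a second moment bound to the remainder gives
\[
H(t)\leq Cb^4t^{-4}+4t^{-2}\max_j\E\big[Z(j)^2;\,|Z(j)|>b\big].
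\]
Thus $t^2H(t)\to0$ as $t\to\infty$, uniformly along the sequence. The right side of \eqref{eq_int} therefore tends to zero. \qed

\subsection{Proof of Corollary \ref{cor_student}}

We work on the event $\operatorname{rank}\X=p<N$. Let $f=N-p$, and let $\Pi$ project onto the orthogonal complement of the column space of $\X$. Then $\Pi w=0$ and $\hat\sigma^2=\|\Pi\mathcal E\|^2/f$. The preceding proofs show that $\E\|\bar w\|_\infty^3\to0$.

Append an independent standard normal coordinate to the predictors, and call the new column $g$. The enlarged model satisfies the same assumptions on the predictors, and the weight vector of the new coefficient is $\Pi g/\|\Pi g\|^2$. Consequently, in probability,
\[
\max_i\frac{\Pi_{ii}}f=\max_i\E\Big[\frac{(\Pi g)_i^2}{\|\Pi g\|^2}\,\Big|\,\X\Big]\leq\E\Big[\frac{\|\Pi g\|_\infty^2}{\|\Pi g\|^2}\,\Big|\,\X\Big]\to0 .
\]
By conditioning and passing to subsequences, it suffices to treat deterministic designs with $\|\bar w\|_\infty\to0$ and $\max_i\Pi_{ii}/f\to0$, where $f$ is constant or tends to infinity.

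If $f\to\infty$, then $\hat\sigma^2/\sigma^2$ has mean one and variance at most $C/f$, so the studentized contrast converges to $\mathcal N(0,1)$. If $f$ is constant, then $\bar w$ and an orthonormal basis of the range of $\Pi$ are $f+1$ orthonormal vectors with uniformly vanishing entries. By Lyapunov's theorem, their inner products with $\mathcal E/\sigma$ converge jointly to independent standard normal variables. The studentized contrast then converges to Student's distribution with $f$ degrees of freedom. \qed

\subsection{Proof of Theorem \ref{thm_deloc}}

Put $\rho=(\theta/80)^2$. For $\Gamma\succ0$ and $k\geq1$, define $\lambda=\lambda_k(\Gamma)>0$ and the matrix $A$ by
\begin{equation}\label{eq_lambda}
\lambda^{-1}+\tr A=\rho k,\qquad A=\Gamma(\Gamma+\lambda\I)^{-1}.
\end{equation}
This is the usual equation for the effective regularization, see \cite{CM}, at the reduced sample size $\rho k$. Its left side decreases continuously from $\infty$ to $0$ in $\lambda$, so the solution is unique. It satisfies
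\begin{equation}\label{eq_facts}
\frac1{\rho k}\leq\lambda\leq\frac{1+\tr\Gamma}{\rho k},\qquad\|A\|\leq\min\Big\{1,\frac{\|\Gamma\|}\lambda\Big\},\qquad A^{-1}=\I+\lambda\Gamma^{-1}.
\end{equation}

Let $Z_0,\dots,Z_k$ be independent copies of $Z$, and let $\Z$ have rows $Z_1^\top,\dots,Z_k^\top$. For $b\neq0$ put
\[
v=(\Gamma^{-1}+Z_0Z_0^\top+\Z^\top\Z)^{-1}b,\qquad y_0=Z_0^\top v,\qquad y=\Z v .
\]
We will show that there are $\eta\in(0,1)$ and $k_0\geq1$, depending only on $\theta$, such that for all $k\geq k_0$, $\Gamma$ and $b$,
\begin{equation}\label{eq_block}
\PP(\|y\|<\eta|y_0|)\leq3e^{-k/C}+2H(\sqrt k/C)+\Psi\Big(\frac1{\lambda\sqrt k},\frac kC\max\Big\{1,\frac\lambda{\|\Gamma\|}\Big\}\Big).
\end{equation}

We first deduce the theorem. Suppose that $\Sigma\succ0$ and $\tau>0$, and set $\Gamma=\Sigma/(n\tau)$ and $b=\Sigma^{-1/2}c$. Then
\[
w_i=Z_i^\top\Big(\Gamma^{-1}+\sum_{l=1}^NZ_lZ_l^\top\Big)^{-1}b,\qquad1+\tr\Gamma=\frac1\omega .
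\]
Let $k=\lfloor\eta^2t^2/4\rfloor$. We may assume $t<\sqrt N$, since the event is otherwise empty. We may also assume $k\geq k_0$, by enlarging $C$. Then $k+1\leq N/2$ and $k\geq\eta^2t^2/8$.

Let $I$ be an independent, uniformly chosen $k$-subset of $\{2,\dots,N\}$. Given $w$, the mean of $\|w_I\|^2$ is at most $2k\|w\|^2/N$. Hence $\|w_I\|^2\leq4k\|w\|^2/N$ with conditional probability at least $1/2$. If also $\sqrt N|w_1|>t\|w\|$, then $\|w_I\|<\eta|w_1|$. By exchangeability,
\begin{equation}\label{eq_reduce}
\PP\big(\sqrt N|w_1|>t\|w\|\big)\leq2\,\PP\big(\|(w_2,\dots,w_{k+1})\|<\eta|w_1|\big).
\end{equation}

Given the rows with index above $k+1$, the event on the right is that of \eqref{eq_block} for the matrix
\[
\Gamma'=\Big(\Gamma^{-1}+\sum_{l>k+1}Z_lZ_l^\top\Big)^{-1}\preceq\Gamma .
\]
By Lemma~\ref{lem_small}(b), applied with $N$ in place of $k$, we have $\|\Gamma'\|\leq\lambda_N(\Gamma)\leq(\rho N\omega)^{-1}$ outside an event of probability at most $e^{-N/C}\leq e^{-t^2/C}$. Put $\lambda'=\lambda_k(\Gamma')$ and $\ell=1/(\lambda'\sqrt k)$. Outside that event, \eqref{eq_facts} gives
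\[
\ell\geq\rho\omega\sqrt k,\qquad\frac{k\lambda'}{\|\Gamma'\|}\geq\frac{\rho N\omega\sqrt k}\ell .
\]
Inserting \eqref{eq_block} into \eqref{eq_reduce} proves the theorem in this case.

For singular $\Sigma$ and $\tau>0$, apply the result to $\Sigma+s\I$ and let $s\downarrow0$. The weights converge, and the relative penalty is eventually at least $\omega/2$. The event in the theorem is open in $w$, and the bound is nonincreasing in $\omega$. Fatou's lemma gives the claim with a larger $C$. Letting $\tau\downarrow0$ gives the case $\tau=0$ in the same way.

\medskip
\textit{Proof of \eqref{eq_block}.}
Choose $\phi\in(0,\rho^2/64]$ with $\phi\log(e/\phi)\leq\theta^4/64$, and set
\[
L=\frac4{\sqrt\phi},\qquad\gamma^2=\frac{\theta\rho^2}{128},\qquad\eta=\frac\gamma L,\qquad k_0=\frac{64}{\rho^2},\qquad R=(\Gamma^{-1}+\Z^\top\Z)^{-1}.
\]

\textit{Step 1: a good event.}
Lemma~\ref{lem_barrier} gives a set $J\subset\{1,\dots,k\}$, determined by $\Z$, with
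\begin{equation}\label{eq_norm}
\|\Z_{J^c}A^{1/2}\|\leq L\sqrt k .
\end{equation}
For any set $J'\subset\{1,\dots,k\}$, let $F_{J'}$ be the span of $Ab$, $AZ_0$ and the vectors $AZ_i$ with $i\in J'$. Outside an event of probability at most $3e^{-k/C}$, the following hold:
\begin{enumerate}[label=(\roman*)]
\item $|J|\leq\phi k$;
\item $\|R\|\leq\lambda$;
\item $\|\Z z\|\geq\sqrt{\rho k}\,\|z\|$ whenever $z=f+A^{1/2}h$ with $f\in F_J$ and $\|h\|\leq2\|z\|$.
\end{enumerate}
Statements (i) and (ii) follow from Lemma~\ref{lem_barrier} and Lemma~\ref{lem_small}(b). For (iii), fix $J'$ with $|J'|\leq\phi k$ and condition on $Z_0$ and $\Z_{J'}$. Since $\dim F_{J'}\leq\phi k+2\leq\rho k$, Lemma~\ref{lem_small}(a) applies to the rows outside $J'$, with failure probability at most $e^{-\theta^4k/32}$. There are at most $(e/\phi)^{\phi k}\leq e^{\theta^4k/64}$ such sets, and a union bound gives (iii). From now on we assume (i)--(iii).

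\textit{Step 2: the weights control $v$.}
Multiply the equation $\Gamma^{-1}v+y_0Z_0+\Z^\top y=b$ by $\lambda A$. By \eqref{eq_facts},
\begin{equation}\label{eq_f}
(\I-A)v+\lambda A\Z_{J^c}^\top y_{J^c}=\lambda A(b-y_0Z_0-\Z_J^\top y_J)=:f\in F_J .
\end{equation}
Thus $v=f+A^{1/2}h$, where $h=A^{1/2}v-\lambda A^{1/2}\Z_{J^c}^\top y_{J^c}$. By \eqref{eq_norm}, $\|h\|\leq\|v\|+L\lambda\sqrt k\|y\|$. If $\|v\|>L\lambda\sqrt k\|y\|$, then (iii) would apply to $v$ and give the contradiction
\[
\|y\|\geq\sqrt{\rho k}\,\|v\|>L\sqrt\rho\,\lambda k\|y\|\geq\|y\|.
\]
Using the left side of \eqref{eq_f} to bound $f$, we conclude that
\begin{equation}\label{eq_vf}
\|v\|\leq L\lambda\sqrt k\|y\|,\qquad\|f\|\leq2L\lambda\sqrt k\|y\| .
\end{equation}

\textit{Step 3: leaving out $Z_0$.}
The unit vectors $u=Rb/\|Rb\|$ and $u'=Ru/\|Ru\|$ are independent of $Z_0$. Outside a further event of probability at most $2H(\gamma\sqrt k)$, both $|u^\top Z_0|$ and $|u'^\top Z_0|$ are at most $\gamma\sqrt k$. Assume this, and assume $\|y\|<\eta|y_0|$, so that $y_0\neq0$. We have
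\[
Rb=v+y_0RZ_0,\qquad y_0(1+Z_0^\top RZ_0)=Z_0^\top Rb .
\]
Take the inner product of the first identity with $u$. By (ii) and \eqref{eq_vf},
\[
\|Rb\|\leq\|v\|+\lambda|y_0|\,|u'^\top Z_0|\leq2\gamma\lambda\sqrt k\,|y_0| .
\]
The second identity now gives
\begin{equation}\label{eq_key}
1+Z_0^\top RZ_0\leq2\gamma\lambda\sqrt k\,|u^\top Z_0|\leq2\gamma^2\lambda k .
\end{equation}
In particular, $|u^\top Z_0|\geq1/(\lambda\sqrt k)$. Moreover, $1/\lambda\leq2\gamma^2k\leq\rho k/2$, so $\tr A\geq\rho k/2$ by \eqref{eq_lambda}. If this deterministic inequality fails, the event under consideration is empty and there is nothing left to prove.

\textit{Step 4: a small quadratic form.}
We construct a matrix $G$, determined by $\Z$, such that
\begin{equation}\label{eq_G}
0\preceq G\preceq A,\qquad\tr G\geq\rho^2k/32,\qquad Z_0^\top GZ_0\leq4\gamma^2k .
\end{equation}
Let $a_1\geq a_2\geq\cdots$ be the eigenvalues of $A$, extended by zeros. There are two cases, and the distinction between them is deterministic.

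Suppose that $\sum_{i>k}a_i\geq\rho k/4$. Let $\Pi$ project onto the orthogonal complement of $A^{1/2}Z_1,\dots,A^{1/2}Z_k$, and put $G=A^{1/2}\Pi A^{1/2}$. Then $\tr G\geq\sum_{i>k}a_i\geq\rho k/4$. Since $\Gamma^{-1}\preceq(\lambda A)^{-1}$,
\[
R\succeq\lambda A^{1/2}\big(\I+\lambda A^{1/2}\Z^\top\Z A^{1/2}\big)^{-1}A^{1/2}\succeq\lambda G .
\]
Hence \eqref{eq_key} implies \eqref{eq_G}.

Otherwise $\sum_{i\leq k}a_i\geq\rho k/4$, and so $\tr A^2\geq\rho^2k/16$. Let $\Pi$ project onto the orthogonal complement of $Ab$ and the vectors $AZ_i$, $i\in J$, and put $G=A\Pi A$. By (i), $\tr G\geq\tr A^2-|J|-1\geq\rho^2k/32$. By \eqref{eq_f}, $\Pi f=-\lambda y_0\Pi AZ_0$. Thus \eqref{eq_vf} gives $\|\Pi AZ_0\|\leq2\gamma\sqrt k$, and \eqref{eq_G} holds again.

By the choice of $\gamma$, \eqref{eq_G} implies $Z_0^\top GZ_0\leq\theta\tr G$. By \eqref{eq_facts}, it also implies
\[
\frac{\tr G}{\|G\|}\geq\frac{\rho^2k}{32}\max\Big\{1,\frac\lambda{\|\Gamma\|}\Big\}.
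\]
Since $u$ and $G$ are independent of $Z_0$, the probability that these inequalities hold together with $|u^\top Z_0|\geq1/(\lambda\sqrt k)$ is at most the last term of \eqref{eq_block}. \qed

\section{Auxiliary results}

The first lemma turns a large weight into a lower bound on the unconditional distance $D$.

\begin{lemma}\label{lem_noise}
Let $a\in(0,1/2]$ and $\varepsilon_i=s_ig_i$, with $g_i\sim\mathcal N(0,1)$ independent of $s_i>0$. Suppose that $s_i^2=a^{-2}$ with probability $a^3$, and $s_i^2=(1-a)/(1-a^3)$ otherwise. Then \ref{A3} holds with $\sigma=1$, and \eqref{eq_noise} holds for every design with an absolute constant $C$.
\end{lemma}

\begin{proof}
We have $\E s_i^2=1$ and $\E s_i^3\leq2$, so $\E|\varepsilon_i|^3\leq4$. Let $\varphi(x)$ be $(1+x)^{-1/2}$ minus its tangent at $x=1$. This function is convex and nonnegative, and it increases on $[1,\infty)$. Given $\X$ and the $s_i$, the variable $T$ is centered normal with variance $\sum_i\bar w_i^2s_i^2$. For $w\neq0$ it follows that
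\[
\E[e^{-T^2/2}\mid\X]-2^{-1/2}=\E\Big[\varphi\Big(\sum_i\bar w_i^2s_i^2\Big)\,\Big|\,\X\Big]\geq0 .
\]
The left side is also nonnegative if $w=0$. If $|\bar w_i|\geq a$, Jensen's inequality in the variables $s_l$, $l\neq i$, bounds the right side from below by
\[
a^3\varphi\big(1+\bar w_i^2(a^{-2}-1)\big)\geq a^3\varphi(7/4).
\]
Finally, $e^{-x^2/2}$ has total variation $2$ and standard normal mean $2^{-1/2}$. Integration by parts gives $\E e^{-T^2/2}-2^{-1/2}\leq2D$.
\end{proof}

In the next two lemmas, $\Z_I$ has as rows independent copies of $Z$ indexed by $I$, and $\E ZZ^\top=\I$.

\begin{lemma}\label{lem_small}
Assume \eqref{eq_theta}, let $\lambda$ and $A$ be given by \eqref{eq_lambda}, and let $k/2\leq|I|\leq k$. Let $F$ be a fixed subspace with $\dim F\leq\rho k$. With probability at least $1-e^{-\theta^4k/32}$,
\begin{enumerate}[label=(\alph*)]
\item $\|\Z_Iz\|\geq\sqrt{\rho k}\,\|z\|$ whenever $z=f+A^{1/2}h$ with $f\in F$ and $\|h\|\leq2\|z\|$;
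\item $\Gamma^{-1}+\Z_I^\top\Z_I\succeq\lambda^{-1}\I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of unit vectors of the form in (a). For these, $\|h\|\leq2$ and $\|f\|\leq3$. The function $g(x)=\min\{|x|,1/\theta\}$ is $1$-Lipschitz and satisfies $g(x)\geq|x|-\theta x^2/4$. Thus $\E g(z^\top Z)\geq3\theta/4$ on $\mathcal V$. Let $S=\sum_{i\in I}\chi_iZ_i$ with independent uniform signs $\chi_i$. Symmetrization and contraction give
\begin{align*}
\E\sup_{z\in\mathcal V}\sum_{i\in I}\big(\E g(z^\top Z)-g(z^\top Z_i)\big)
&\leq2\,\E\sup_{z\in\mathcal V}z^\top S\\
&\leq2\sqrt k\big(3\sqrt{\dim F}+2\sqrt{\tr A}\big)\leq\frac{\theta k}8 .
\end{align*}
By the bounded differences inequality, the supremum on the left exceeds $\theta k/4$ with probability at most $e^{-\theta^4k/32}$. Otherwise $\sum_{i\in I}|z^\top Z_i|\geq3\theta k/8-\theta k/4$ on $\mathcal V$, and so $\|\Z_Iz\|\geq\theta\sqrt k/8\geq\sqrt{\rho k}$. This proves (a).

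For (b), let $z$ be arbitrary and put $h=A^{-1/2}z$. Then $\|h\|^2=\|z\|^2+\lambda z^\top\Gamma^{-1}z$. If $\|h\|>2\|z\|$, we get $z^\top\Gamma^{-1}z\geq\|z\|^2/\lambda$. If not, (a) gives $\|\Z_Iz\|^2\geq\rho k\|z\|^2\geq\|z\|^2/\lambda$.
\end{proof}

\begin{lemma}\label{lem_barrier}
Let $0\prec A\preceq\I$, $\tr A\leq k$ and $\phi\in(0,1)$. There is a set $J\subset\{1,\dots,k\}$, determined by $Z_1,\dots,Z_k$, such that
\[
\|\Z_{J^c}A^{1/2}\|^2\leq16k/\phi\qquad\text{and}\qquad\PP(|J|>\phi k)\leq e^{-\phi^2k/2}.
\]
\end{lemma}

\begin{proof}
Put $x_i=A^{1/2}Z_i$, $B=8/\phi$ and $P_0=Bk\I$. We construct matrices $P_i\succ0$ with $\tr(AP_i^{-1})\leq1/B$, which holds for $i=0$. Given $P_{i-1}$, let $Q=P_{i-1}+BA$ and $q=\tr(AQ^{-1}AQ^{-1})$. Since $P_{i-1}^{-1}\succeq Q^{-1}$,
\[
\tr(AP_{i-1}^{-1})-\tr(AQ^{-1})=B\tr(P_{i-1}^{-1}AQ^{-1}A)\geq Bq .
\]
If $x_i^\top Q^{-1}x_i\leq1/2$ and $x_i^\top Q^{-1}AQ^{-1}x_i\leq Bq/2$, set $P_i=Q-x_ix_i^\top$. Then $P_i\succ0$, and the Sherman--Morrison formula gives
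\[
\tr(AP_i^{-1})\leq\tr(AQ^{-1})+Bq\leq\tr(AP_{i-1}^{-1}).
\]
Otherwise put $i$ into $J$ and set $P_i=Q$.

By Markov's inequality, each of the two conditions fails with conditional probability at most $2/B=\phi/4$. The Azuma--Hoeffding inequality gives the bound on $|J|$. Finally, $P_k\succ0$ implies $\sum_{i\notin J}x_ix_i^\top\preceq Bk(\I+A)\preceq2Bk\I$.
\end{proof}

The last lemma is a small-ball estimate of a standard type. We prove it in the form needed here.

\begin{lemma}\label{lem_indep}
Let $Z$ have independent centered coordinates of unit variance with $\E[Z(j)^2;|Z(j)|>B]\leq1/4$ for all $j$. There are $\theta\in(0,1/2]$ and $C$, depending only on $B$, such that \eqref{eq_theta} holds and $\Psi(\ell,d)\leq Ce^{-d/C}$.
\end{lemma}

\begin{proof}
Let $\xi=u^\top Z$ for a unit vector $u$. Let $\tilde\xi$ be the same sum with coordinates truncated at $B$ and recentered. Then $\|\xi-\tilde\xi\|_{L^2}\leq1/2$ and $\|\tilde\xi\|_{L^4}\leq C$. By H\"older's inequality,
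\[
\tfrac12\leq\E[\xi\tilde\xi]\leq C\|\xi\|_{L^{4/3}}\leq C(\E|\xi|)^{1/2}.
\]
Hence $\E|\xi|\geq\theta_0$ for some $\theta_0\in(0,1]$ depending only on $B$.

Let $G\succeq0$ with $\|G\|=1$ and $s=\tr G\geq d$. Let $Z'$ be an independent copy of $Z$, and put $\Delta=Z-Z'$. We have $\E|\Delta_j|\geq\theta_0$ and $\E\Delta_j^2=2$. By the Paley--Zygmund and Chebyshev inequalities, each $j$ belongs to
\[
\mathcal J=\{j:\theta_0/2\leq|\Delta_j|\leq8/\theta_0\}
\]
with probability at least $\theta_0^2/16$, independently of the others. Since $\sum_jG_{jj}^2\leq s$, Hoeffding's inequality gives $\sum_{j\in\mathcal J}G_{jj}\geq\theta_0^2s/32$ outside an event of probability at most $e^{-s/C}$.

Outside that event, condition on all $|\Delta_j|$ and on the signs with index outside $\mathcal J$. Then $\|G^{1/2}\Delta\|$ is a convex, $(8/\theta_0)$-Lipschitz function of independent uniform signs, with second moment at least $\theta_0^4s/128$. By Talagrand's inequality, it deviates from its median by more than $x$ with probability at most $4e^{-x^2/C}$. In particular, the median is within $C$ of the root mean square. Therefore
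\[
\PP\big(\Delta^\top G\Delta\leq\theta_0^4s/512\big)\leq Ce^{-s/C}.
\]
Take $\theta=\theta_0^4/2048$. The claim follows from $\PP(Z^\top GZ\leq\theta s)^2\leq\PP(\Delta^\top G\Delta\leq4\theta s)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABI} N. Alon, L. Babai and A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 567--583.
\bibitem{BS} Z. Bai and J. W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 1704--1721.
\bibitem{BZ} P. C. Bellec and C.-H. Zhang (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51, 391--436.
\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich and R. Peled (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.
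\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{CJN} M. D. Cattaneo, M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113, 1350--1361.
\bibitem{CM} C. Cheng and A. Montanari (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52, 2879--2912.
\bibitem{HS} Q. Han and Y. Shen (2023). Universality of regularized regression estimators in high dimensions. \emph{Ann. Statist.} 51, 1799--1823.
\bibitem{HX} Q. Han and X. Xu (2026). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.
\bibitem{Huber} P. J. Huber (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.
\bibitem{KM} V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.
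\bibitem{LS} S. Lahiry and P. Sur (2024). Universality in block dependent linear models with applications to nonparametric regression. arXiv:2401.00344.
\bibitem{LDD} T. Lam, N. D\"ornemann and H. Dette (2026). Central limit theorems for high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763.
\bibitem{LBE} L. Lei, P. J. Bickel and N. El Karoui (2018). Asymptotics for high dimensional regression $M$-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
\bibitem{Louart} C. Louart (2026). A central limit theorem for regularized $M$-estimators. arXiv:2608.15034.
\bibitem{NV} H. H. Nguyen and V. H. Vu (2016). Normal vector of a random hyperplane. arXiv:1604.04897.
\bibitem{SV} N. Srivastava and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 3081--3111.
\end{thebibliography}
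\end{document}
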